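# Blind Separation of K Constant Modulus Sources: A Sharp Threshold at 2K Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Counting equations suggests that $2K$ samples should suffice to separate $K$ constant modulus sources. The identifiability proofs based on linearization need about $K^2$. We show that $2K$ is the exact threshold, even for finite alphabets. The sources are independent, i.i.d. in time, and satisfy $Es=Es^2=0$, which includes uniform $L$-PSK for every $L\ge3$. With $N\ge2K$ noise-free samples, only the separating beamformers have constant modulus outputs, except with exponentially small probability. With $N\le2K-1$, a false solution exists with probability tending to one as $K\to\infty$. We also locate the global minima of the least squares constant modulus (LS-CMA) cost, for an invertible mixing matrix and weak Gaussian noise. If $K\to\infty$ and $N/K\to\rho>2$, their mean-squared error (MSE) is $N/(N-2K)$ times that of the Wiener receiver, up to a relative error that vanishes with the noise level.**

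***Index Terms*—Blind source separation, constant modulus algorithm, finite sample analysis, identifiability.**

## I. INTRODUCTION

A constant modulus (CM) receiver extracts a signal from a mixture by seeking a linear combination whose modulus does not vary [2], [3]. With infinitely many samples, the CM cost has minima near the Wiener receivers under suitable conditions [4]. A block method such as LS-CMA [5], however, sees only $N$ samples.

Leshem and van der Veen [1] asked how large $N$ must be for the minima of such a cost to lie near the desired receivers. For $K$ sources, the leading term of their sufficient sample size is proportional to $K$, to the sixth power of the condition number, and to the inverse outage probability. They point out that it is not tight. Their analysis is also local, so it leaves open whether a distant beamformer fits the data equally well.

Without noise, the latter question is that of identifiability. Van der Veen and Paulraj [6] counted equations and unknowns and arrived at $2K$ samples. Leshem, Petrochilos and van der Veen [7] proved that $K(K-1)+1$ samples suffice for continuous phases, and bounded the failure probability for finite alphabets. Their linearization inherently needs order $K^2$ samples. Further local and global conditions are given in [8].

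There are related results in phase retrieval. Almost every signal is determined by $2K$ generic measurements [9], and fewer never suffice [10]. These theorems do not apply here, since PSK samples are not generic and the signals of interest are the coordinate vectors. Results for sub-Gaussian measurements [11] need an unspecified multiple of $K$ samples, and exclude coordinate vectors when the entries are unimodular. The real analogue, on sign vectors in the span of random sign vectors, is due to Odlyzko [12]. There the candidate outputs form a finite set, whereas here they form a torus.

For independent CM sources with $Es=Es^2=0$, we prove the following:

- the probability of identifiability jumps from $o(1)$ to $1-o(1)$ between $N=2K-1$ and $N=2K$;
- from $2K$ samples on, the noise-free cost grows at least quadratically with the distance to the separating beamformers;
- in weak noise, with $N/K\to\rho>2$, the MSE penalty of LS-CMA is asymptotically $N/(N-2K)$.

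The proof borrows the split into compressible and incompressible vectors from Rudelson and Vershynin [13], and the threshold argument and "inversion of randomness" from Tikhomirov [14]. A Fourier approach to the latter appears in [15]. Those works treat linear equations. A quadratic system can have exponentially many solutions, all of which must be removed by one further sample. We therefore need a version with a sharp constant. It bounds a Kac–Rice type count of candidate solutions by roughly $(2\pi/e)^K$, while one sample resolves probabilities down to roughly $3^{-K}$. The argument closes because $2\pi/e<3$.

Section II gives the model, Section III proves the threshold, and Section IV treats noise. Three longer arguments are placed in the appendices.

## II. DATA MODEL AND PROBLEM FORMULATION

### A. Cost Functions

We observe $\mathbf x_n=\mathbf A\mathbf s_n+\mathbf n_n$, $n=1,\dots,N$, under the following assumptions.

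A1) The $\mathbf s_n\in\mathbb C^K$ are i.i.d. copies of a vector $\mathbf s$ with independent entries satisfying $|s_k|=1$ and $Es_k=Es_k^2=0$. Different sources may have different laws.

A2) $\mathbf A$ is an invertible $K\times K$ matrix. The $\mathbf n_n$ are i.i.d. $\mathcal{CN}(0,\sigma^2\mathbf I)$ and independent of the sources.

A beamformer $\mathbf w$ has response $\mathbf q=\mathbf A^T\bar{\mathbf w}$ and output
$$y_n=\mathbf w^H\mathbf x_n=\mathbf q^T(\mathbf s_n+\tilde{\mathbf n}_n),\qquad \tilde{\mathbf n}_n=\mathbf A^{-1}\mathbf n_n .$$
The two usual LS-CMA costs are
$$J_p^N(\mathbf w)=\frac1N\sum_{n=1}^N(|y_n|^p-1)^2,\qquad p\in\{1,2\}.$$

### B. Problem Formulation

The separating responses form the circles $\mathcal S_k=\{e^{\mathrm j\theta}\mathbf e_k\}$. Let $\mathcal S$ be their union. We call $\mathbf S=[\mathbf s_1,\dots,\mathbf s_N]$ *identifiable* if
$$|\mathbf q^T\mathbf s_n|=1\ \text{ for all } n\quad\Longrightarrow\quad \mathbf q\in\mathcal S .$$
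We ask when this holds, and how far noise moves the minima.

To linearize at $\mathbf q=\mathbf e_k$, write $\mathbf q=\mathbf e_k+\mathbf d$ and define two vectors in $\mathbb R^{2K-1}$:
$$\mathbf b_k(\mathbf s)=\big(1,(\sqrt2\operatorname{Re}s_i\bar s_k,\sqrt2\operatorname{Im}s_i\bar s_k)_{i\ne k}\big),\qquad \boldsymbol\xi=\big(\sqrt2\operatorname{Re}d_k,(\operatorname{Re}d_i,-\operatorname{Im}d_i)_{i\ne k}\big).$$
Then
$$\sqrt2\operatorname{Re}(\bar s_k\mathbf d^T\mathbf s)=\mathbf b_k(\mathbf s)^T\boldsymbol\xi. \tag{1}$$
By A1), $E\mathbf b_k\mathbf b_k^T=\mathbf I$. By Hoeffding's inequality given $s_k$, the variable $\mathbf b_k^T\boldsymbol\xi$ is sub-Gaussian uniformly over unit $\boldsymbol\xi$. Let $\mathbf B_k$ be the matrix with rows $\mathbf b_k(\mathbf s_n)^T$.

The letters $c,C$ denote positive absolute constants that may change from line to line. For $N\ge K$ and a suitable $C_0\ge1$, the event $\mathcal E=\{\|\mathbf S\|\le C_0\sqrt N\}$ has probability at least $1-Ce^{-N}$ [17, Thm. 4.4.5].

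## III. THE LOCATION OF GLOBAL MINIMA

### A. Main Result

*Theorem 3.1:* Assume A1).

(a) If $N\ge2K$, then with probability at least $1-Ce^{-cN}$, every $\mathbf q\in\mathbb C^K$ satisfies
$$\frac1N\sum_{n=1}^N(|\mathbf q^T\mathbf s_n|-1)^2\ge\mu\operatorname{dist}(\mathbf q,\mathcal S)^2,\qquad \mu=\exp\Big(-\frac{CN}{N-2K+1}\Big). \tag{2}$$
In particular, $\mathbf S$ is identifiable.

(b) If $N\le2K-1$, then $\mathbf S$ is identifiable with probability at most $CK^{-c}$.

Since $J_2^N\ge J_1^N$, inequality (2) bounds both noise-free costs. When $N/K$ is bounded away from 2, $\mu$ is bounded below independently of $K$.

### B. Proof of Theorem 3.1(a)

Until the last paragraph of this subsection, $K$ is large and $2K-1\le N\le6K$. Put $m=K-1$ and $\ell=2m$, and identify $\mathbb C^m$ with $\mathbb R^\ell$. Its unit ball has volume $V=\pi^m/m!$. All estimates are uniform in the source laws.

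Use source $K$ as phase reference, and set $\mathbf t_n=\bar s_{Kn}(s_{1n},\dots,s_{mn})^T$. A false solution gives a unit vector $\mathbf h$ for which all $\mathbf h^T\mathbf t_n$ lie on one circle. To describe circles and lines together, take $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$, take $\gamma\in\mathbb R$, and put
$$G(z)=\alpha|z|^2+2\beta\operatorname{Re}z+\gamma,\qquad H=\min(|G|,1),\qquad R_G(\mathbf h)^2=\frac1N\sum_nH(\mathbf h^T\mathbf t_n)^2 .$$
Call $(G,\mathbf h)$ *admissible* if $\|\mathbf h\|=1$ and $\alpha\|\mathbf h\|_\infty\le\beta$.

*Proposition 3.2:* Each of the following holds with probability at least $1-e^{-cK}$.

(i) If $N\ge2K$, all admissible pairs satisfy $R_G(\mathbf h)\ge c\cdot2.5^{-K/(N-2K+1)}$.

(ii) If $N=2K-1$, all admissible pairs with $\alpha=0$ satisfy $R_G(\mathbf h)>0$.

We first dispose of nearly sparse $\mathbf h$. We then show that no remaining approximate solution makes $\mathbf h^T\mathbf t$ concentrate abnormally near the circle. Finally we count approximate solutions by volume.

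Let $\Gamma=(2C_0+1)^2$ and $\Delta=\beta^2-\alpha\gamma$. We have
$$|\nabla G(z)|^2=4|\alpha z+\beta|^2=4(\Delta+\alpha G(z)). \tag{3}$$
So for $|\gamma|\le\Gamma$, the function $H$ is $\Lambda$-Lipschitz with $\Lambda=2\sqrt{\Gamma+2}$, and $R_G$ is $\Lambda C_0$-Lipschitz on $\mathcal E$. For unit $\mathbf h$, changing each of $\alpha,\beta,\gamma$ by at most $x$ changes $R_G(\mathbf h)$ by at most $4Kx$.

Let $r(\mathbf h)$ be the distance from $\mathbf h$ to the set of vectors with at most $k_0=\lceil\sqrt K\rceil$ nonzero entries.

*Lemma 3.3:* There is $r_0\in(0,1)$ such that, with probability at least $1-e^{-cK}$, $R_G(\mathbf h)\ge c$ for all admissible pairs with $|\gamma|>\Gamma$ or $r(\mathbf h)\le r_0$.

*Proof:* On $\mathcal E$, at least $3N/4$ indices have $|\mathbf h^T\mathbf t_n|\le2C_0$. If $|\gamma|>\Gamma$, then $H=1$ at these indices.

Now fix an admissible pair with $|\gamma|\le\Gamma$. The products $s_i\bar s_{i'}$, $i\ne i'$, are centered and orthonormal. Hence
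$$EG(\mathbf h^T\mathbf t)^2=\alpha^2(1-\|\mathbf h\|_4^4)+2\beta^2+(\alpha+\gamma)^2\ge1,$$
where we used $\alpha^2\|\mathbf h\|_4^4\le\beta^2$. Also $EG^4\le C$. The Paley–Zygmund and Chernoff inequalities give $P(R_G(\mathbf h)\le c_1)\le e^{-c_1N}$ for an absolute $c_1\in(0,1)$.

Take $r_0=c_1/(16\Lambda C_0)$. The admissible pairs with $|\gamma|\le\Gamma$ and $r(\mathbf h)\le r_0$ split into $e^{o(K)}$ cells, of diameter at most $4r_0$ in $\mathbf h$ and $K^{-2}$ in $(\alpha,\beta,\gamma)$. On $\mathcal E$, $R_G(\mathbf h)$ varies by at most $c_1/2$ within a cell. A union bound over one pair per cell finishes the proof. □

For the next five lemmas, fix $G$ with $|\gamma|\le\Gamma$. Let $\varphi_\delta$ be the $\mathcal N(0,\delta^2)$ density, and define
$$L_\delta(\mathbf h)=E\varphi_\delta(H(\mathbf h^T\mathbf t)),\qquad W_\delta(\mathbf h)=(2\pi\delta^2)^{-N/2}e^{-NR_G(\mathbf h)^2/(2\delta^2)} .$$
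By independence of the samples, every deterministic Borel set $\Omega$ satisfies
$$E\int_\Omega W_\delta=\int_\Omega L_\delta^N . \tag{4}$$
Put $\Delta_0=r_0^2/(100(1+\Gamma)^2)$ and $D=2\max(\Delta,\Delta_0)^{1/2}$, so that $c\le D\le C$.

*Lemma 3.4:* There is an absolute $\delta_0>0$ such that, for $2.6^{-K}\le\delta\le\delta_0$, the set
$$\mathcal B_\delta=\Big\{\mathbf h:\ \|\mathbf h\|\le2,\ r(\mathbf h)\ge r_0/2,\ L_\delta(\mathbf h)>\frac{0.86}{D\,r(\mathbf h)}\Big\}$$
has volume at most $K^{-cK}V$.

This is proved in Appendix I. The number $0.86$ is slightly above $\sqrt{2/e}$.

*Lemma 3.5:* Let $\mathbf u$ be a centered Gaussian vector in $\mathbb R^\ell$ with covariance at most $(\vartheta^2/\ell)\mathbf I$.

(i) If $\delta'\ge\max(2\delta,2\Lambda\vartheta)$, then $E_{\mathbf u}L_\delta(\mathbf h+\mathbf u)\le2(\delta'/\delta)L_{\delta'}(\mathbf h)$.

(ii) If $\Lambda\vartheta\le\delta$, then $L_{2\delta}(\mathbf h+\mathbf u)\ge L_\delta(\mathbf h)/25$ with probability at least $0.9$.

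*Proof:* Put $z=\mathbf h^T\mathbf t$ and $\zeta=\mathbf u^T\mathbf t$. Given $\mathbf t$, $\zeta$ is centered Gaussian with $E|\zeta|^2\le\vartheta^2$.

Since $H(z)^2\le2H(z+\zeta)^2+2\Lambda^2|\zeta|^2$,
$$\varphi_\delta(H(z+\zeta))\le(\delta'/\delta)\,\varphi_{\delta'}(H(z))\,e^{\Lambda^2|\zeta|^2/\delta'^2}.$$
The last factor has mean at most $\sqrt2$, which proves (i).

Exchanging $z$ and $z+\zeta$ in the first inequality gives
$$\varphi_{2\delta}(H(z+\zeta))\ge\tfrac12\varphi_\delta(H(z))\,e^{-\Lambda^2|\zeta|^2/(4\delta^2)}.$$
Apply Jensen's inequality under the law of $\mathbf t$ reweighted by $\varphi_\delta(H(z))$. This gives $L_{2\delta}(\mathbf h+\mathbf u)\ge\frac12L_\delta(\mathbf h)e^{-X}$, where $X\ge0$ and $E_{\mathbf u}X\le1/4$. With probability at least $0.9$ we have $X\le2.5$, which proves (ii). □

*Lemma 3.6:* There is an absolute $M$ with the following property. Let $\delta\ge2.6^{-K}$. On $\mathcal E$, outside an event of probability $K^{-cK}$, every unit $\mathbf h$ with $r(\mathbf h)\ge r_0$ and $R_G(\mathbf h)\le\delta$ satisfies $L_{2^i\delta}(\mathbf h)\le M$ for all integers $i\ge0$.

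*Proof:* Suppose $\mathbf h$ violates the conclusion. Since $L_\tau\le1/\tau$, there is a largest $\tau=2^i\delta$ with $L_\tau(\mathbf h)>M$, and $\tau<1/M$. Let $\mathbf u$ be centered Gaussian with covariance $\tau^2\mathbf I/(\Lambda^2\ell)$. By Lemma 3.5 and Markov's inequality, with probability at least $0.7$,
$$\|\mathbf u\|\le4\tau/\Lambda,\qquad M/25<L_{2\tau}(\mathbf h+\mathbf u)\le40M .$$
If $M$ is large enough, then $2\tau\le\delta_0$ and these points $\mathbf h+\mathbf u$ lie in the deterministic set $\Omega=\mathcal B_{2\tau}\cap\{L_{2\tau}\le40M\}$.

These points also satisfy $R_G\le C\tau$. Bounding the density of $\mathbf u$ by its maximum shows that they fill a volume of at least $C^{-K}\tau^\ell V$. Since $N\ge\ell$, it follows that $\int_\Omega W_{2\tau}\ge C^{-K}V$.

By (4) and Lemma 3.4, this integral has mean at most $(40M)^NK^{-cK}V$. Apply Markov's inequality and sum over the $O(K)$ possible values of $\tau$. □

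For $|\omega_n|=1$, let $\mathbf a_n\in\mathbb R^\ell$ represent the real functional $\mathbf u\mapsto\sqrt2\operatorname{Re}(\omega_n\mathbf u^T\mathbf t_n)$. Then $\|\mathbf a_n\|^2=\ell$. Fix $\eta=10^{-8}$.

*Lemma 3.7:* With probability at least $1-e^{-K}$, simultaneously for all unimodular $\omega_1,\dots,\omega_\ell$,
$$\det\Big(\eta\mathbf I+\frac1\ell\sum_{n\le\ell}\mathbf a_n\mathbf a_n^T\Big)\le e^{-\ell+3\sqrt\eta\,\ell}.$$

This is proved in Appendix II. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$. It does not depend on $G$.

*Lemma 3.8:* There is an absolute $\delta_1>0$ such that, for $2.6^{-K}\le\delta\le\delta_1$,
$$P\big(\mathcal E'\text{ and some unit }\mathbf h\text{ has }r(\mathbf h)\ge r_0,\ R_G(\mathbf h)\le\eta\delta\big)\le2.4^K(C\delta)^{N-\ell+1}+K^{-cK}.$$

*Proof:* Work on $\mathcal E'$, discard the exceptional event of Lemma 3.6, and let $\mathbf h$ be such a vector. Put $z_n=\mathbf h^T\mathbf t_n$. Let $\chi_n=2(\alpha\bar z_n+\beta)$ if $|G(z_n)|<1$, and $\chi_n=0$ otherwise. In both cases
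$$H(z_n+\mathbf u^T\mathbf t_n)\le|\operatorname{Re}(\chi_n\mathbf u^T\mathbf t_n)|+H(z_n)+|\mathbf u^T\mathbf t_n|^2. \tag{5}$$
Write $\chi_n=D\sqrt{x_n}\,\omega_n$ with $|\omega_n|=1$. By (3), $x_n\le1+4H(z_n)/D^2$. So $\prod_n\max(x_n,1)\le e^{\eta N}$ when $\delta_1$ is small. Define
$$\mathbf Q=mD^2\Big(\eta\mathbf I+\frac1\ell\sum_{n\le N}x_n\mathbf a_n\mathbf a_n^T\Big).$$
Its real quadratic form satisfies $Q(\mathbf u)\ge\sum_n(\operatorname{Re}\chi_n\mathbf u^T\mathbf t_n)^2$.

By the matrix determinant lemma, a weight $x_n$ multiplies the determinant by at most $\max(x_n,1)$. Each unweighted term with $n>\ell$ multiplies it by at most $1+1/\eta$. Lemma 3.7 therefore gives
$$\det\mathbf Q\le(mD^2/e)^\ell\,C^{N-\ell}\,e^{\eta N+3\sqrt\eta\,\ell}. \tag{6}$$

Draw $\mathbf u\sim\mathcal N(0,\delta^2\mathbf Q^{-1})$. Lemma 3.5 applies with $\vartheta\le C\delta$. By Markov's inequality, each of the following has probability at least $0.9$:
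$$\|\mathbf u\|\le C\delta,\qquad Q(\mathbf u)\le10N\delta^2,\qquad \sum_n|\mathbf u^T\mathbf t_n|^4\le CN\delta^4,\qquad L_\delta(\mathbf h+\mathbf u)\le C.$$
The last bound uses Lemmas 3.5(i) and 3.6. When all four hold and $\delta_1$ is small, (5) gives
$$NR_G(\mathbf h+\mathbf u)^2\le\big(\sqrt{Q(\mathbf u)}+2\eta\delta\sqrt N\big)^2\le Q(\mathbf u)+17\eta N\delta^2 .$$
Moreover, $\mathbf h+\mathbf u$ then lies in the deterministic set
$$\Omega=\{\mathbf h':\ |\|\mathbf h'\|-1|\le C\delta,\ r(\mathbf h')\ge r_0/2,\ L_\delta(\mathbf h')\le C\}.$$
Integrating over these $\mathbf u$ and using (6) and $N\le6K$,
$$\int_\Omega W_\delta\ge\frac{0.6\,e^{-9\eta N}}{(2\pi\delta^2)^{(N-\ell)/2}\sqrt{\det\mathbf Q}}\ge e^{-0.006K}(C\delta)^{\ell-N}\Big(\frac e{mD^2}\Big)^m. \tag{7}$$

We now bound the mean of this integral. For $\mathbf h'$ uniform on the unit sphere, the squared norm of any $m-k_0$ given entries has law $\mathrm{Beta}(m-k_0,k_0)$. A union bound gives $P(r(\mathbf h')\le x)\le m^{2k_0}x^{\ell-2k_0}$. Integration by parts then gives $E[r^{-\ell};\,r\ge r_0/4]\le e^{o(K)}$. Since $r$ is homogeneous, polar coordinates yield $\int_\Omega r^{-\ell}\le e^{o(K)}\delta V$. By (4), Lemma 3.4 and $V\le(\pi e/m)^m$,
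$$E\int_\Omega W_\delta\le C^NK^{-cK}V+\int_\Omega\Big(\frac{0.86}{Dr}\Big)^N\le e^{o(K)}C^{N-\ell}\,\delta\,\Big(\frac{0.86^2\,\pi e}{mD^2}\Big)^m. \tag{8}$$
Since $0.86^2\pi e^{0.006}<2.34$, the lemma follows from (7), (8) and Markov's inequality. □

*Proof (Proposition 3.2):* By Lemma 3.3, only pairs with $|\gamma|\le\Gamma$ and $r(\mathbf h)\ge r_0$ remain.

For (i), put $d=N-2K+1$ and $\delta=c_2\,2.5^{-K/d}$, with $c_2$ a small constant. Choose a grid of $C(K/\delta)^2$ functions $G$ with mesh $\eta\delta/(8K)$. If $R_G(\mathbf h)\le\eta\delta/2$, then $R_{G'}(\mathbf h)\le\eta\delta$ for some grid point $G'$. By Lemma 3.8, this happens on $\mathcal E'$ with probability at most
$$CK^2\,2.4^K(C\delta)^d+K^{-cK}\le e^{-cK}.$$

For (ii), take $\delta=c_2\,2.5^{-K}$. Only $\gamma$ varies, so the grid has $CK/\delta$ points. The probability is at most $CK\,2.4^K\delta+K^{-cK}\le e^{-cK}$. □

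*Proof (Theorem 3.1(a)):* First let $2K\le N\le6K$. Assume $\mathcal E$, and assume Proposition 3.2(i) for each of the $K$ choices of reference source. Denote the left side of (2) by $U^2$.

If $\|\mathbf q\|\le1/(2C_0)$, then $U\ge1/2$ and (2) holds. Otherwise, relabel and rotate so that $\mathbf q=(\tau\mathbf h,a)$, with $\|\mathbf h\|=1$, $\tau\ge0$ and $a\ge\tau\|\mathbf h\|_\infty$. The case $\tau=0$ is trivial. For $\tau>0$,
$$|\mathbf q^T\mathbf s_n|^2-1=\tau\|\mathbf q\|\,G(\mathbf h^T\mathbf t_n),\qquad (\alpha,\beta,\gamma)=\frac{(\tau,\ a,\ (a^2-1)/\tau)}{\|\mathbf q\|},$$
and $(G,\mathbf h)$ is admissible.

For each $n$, either $|\mathbf q^T\mathbf s_n|\ge1+\tau$, or $|\mathbf q^T\mathbf s_n|+1\le2+\tau\le C\|\mathbf q\|$. In both cases $\big||\mathbf q^T\mathbf s_n|-1\big|\ge c\tau H(\mathbf h^T\mathbf t_n)$. Hence $U\ge c\tau R_G(\mathbf h)$. The triangle inequality also gives $|a-1|\le U+C_0\tau$. Since $\operatorname{dist}(\mathbf q,\mathcal S)\le\tau+|a-1|$, (2) follows.

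For $N>6K$, split the samples into $b$ blocks of length between $3K$ and $6K$. Each block satisfies (2) with an absolute $\mu$, independently, with probability at least $1-e^{-cK}$. At least half of them do so, except with probability $2^be^{-cKb/2}\le e^{-c'N}$. This proves (a) for all $K\ge K_0$, where $K_0$ is absolute. For $K<K_0$ and $N\ge3K_0$, add dummy sources and pad $\mathbf q$ with zeros. The remaining cases have bounded $N$ and are covered by enlarging $C$. □

### C. Proof of Theorem 3.1(b)

It suffices to take $K$ large and $N=2K-1$, since removing samples only adds solutions. By Proposition 3.2(ii), all the square matrices $\mathbf B_k$ are nonsingular, except with probability $e^{-cK}$.

Condition on the first $N-1$ samples, and assume that the first $N-1$ rows of each $\mathbf B_k$ are linearly independent. Let $\boldsymbol\xi_k$ be a unit null vector of those rows, and put $Y_k=\mathbf b_k(\mathbf s_N)^T\boldsymbol\xi_k$. Then $\mathbf B_k$ is nonsingular exactly when $Y_k\ne0$.

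*Step 1: Identifiability forces $K/2$ sign conditions.* Regard $F_n=|\mathbf q^T\mathbf s_n|^2-1$ as a function on the $N$-dimensional manifold of nonzero $\mathbf q$ modulo phase. By (1), the Jacobian of $(F_1,\dots,F_N)$ at $\mathbf e_k$ is $\sqrt2\,\mathbf B_k$.

The first $N-1$ samples span $\mathbb C^K$. Otherwise a nonzero $\mathbf d$ annihilating them, together with $\mathrm j\mathbf d$, would give two independent null vectors in (1). Thus $F'=(F_1,\dots,F_{N-1})$ has a compact preimage of $[-\frac12,\frac12]^{N-1}$. By Sard's theorem, $F'$ has regular values tending to zero. Their level sets $Z_i$ are finite unions of closed curves.

Near $\mathbf e_k$, the pair $(F',\boldsymbol\xi_k^T\boldsymbol\xi)$ is a coordinate system. So for large $i$, $Z_i$ crosses a fixed small coordinate box around each $\mathbf e_k$ in a single arc. Orient the curves. Pass to a subsequence along which the grouping of the $K$ arcs into curves, their cyclic order and their directions are constant. Choose the sign of each $\boldsymbol\xi_k$ to agree with the orientation. None of this depends on $\mathbf s_N$.

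Suppose that $\mathbf S$ is identifiable and all $Y_k\ne0$. For large $i$, $F_N$ has exactly one zero on $Z_i$ near each $\mathbf e_k$, and its slope there has the sign of $Y_k$. It has no other zeros on $Z_i$, because a limit of such zeros would be a false solution.

Slopes alternate in sign along a closed curve. Hence each curve carries an even number of arcs. Pairing neighboring arcs gives a perfect matching of $\{1,\dots,K\}$, chosen independently of $\mathbf s_N$, such that
$$Y_kY_{k'}<0\quad\text{for every matched pair }\{k,k'\}. \tag{9}$$
It remains to show that (9) is unlikely.

*Step 2: The null vectors are spread out.* For this step we drop the conditioning. Fix $k$ and a coordinate vector $\mathbf e$. Let $\mathbf P_i$ project onto the orthogonal complement of the first $i$ rows of $\mathbf B_k$. Put $X_i=\|\mathbf P_i\mathbf e\|^2$ if those rows are linearly independent, and $X_i=0$ otherwise.

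The next row $\mathbf b$ either makes $X_{i+1}=0$ or reduces $X_i$ by $(\mathbf b^T\mathbf P_i\mathbf e)^2/\|\mathbf P_i\mathbf b\|^2$. Apply the Paley–Zygmund inequality to the numerator and Markov's inequality to the denominator. With conditional probability at least $c$,
$$X_{i+1}\le\big(1-c/(N-i)\big)X_i .$$
So for every integer $a\ge1$ and $N-i\ge a$, we have $EX_{i+1}^a\le(1-c'a/(N-i))EX_i^a$, with $c'$ absolute. Therefore $EX_{N-1}^a\le C_aN^{-c'a}$.

Take $a$ to be a large constant, and apply Markov's inequality and a union bound over $k$ and $\mathbf e$. With probability at least $1-C/K$,
$$\max_k\|\boldsymbol\xi_k\|_\infty\le\varepsilon:=K^{-c}. \tag{10}$$

*Step 3: The sign conditions fail.* Condition again on the first $N-1$ samples, and assume (10). Let $Z$ be the average of $Y_kY_{k'}$ over the matched pairs.

Consider two different pairs. In each of the four variables $Y_k$, delete the constant term and the terms belonging to the other three sources. This changes $Y_k$ by $O(\varepsilon)$. What remains is $\operatorname{Re}(\bar s_kz_k)$, where $z_k$ is independent of the four sources. The product of the four remainders has mean zero. Since fourth moments are bounded, $EZ^2\le C(\varepsilon+1/K)\le C\varepsilon$.

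The Berry–Esseen theorem, applied given $s_k$, yields $P(|Y_k|\le x)\le C(x+\varepsilon)$. So, except with probability $C(x+\varepsilon)$, at least half of the pairs have $|Y_kY_{k'}|\ge x^2$. In that case (9) forces $|Z|\ge x^2/2$. Thus (9) has probability at most $C(x+\varepsilon+\varepsilon/x^4)$. Choosing $x=\varepsilon^{1/5}$ completes the proof. □

## IV. MSE OF LS-CMA RECEIVERS

### A. The Minima in Noise

Let $\nu=\sigma/\sigma_{\min}(\mathbf A)>0$. On a fresh sample, define
$$\mathrm{MSE}_k(\mathbf w)=\min_\theta E|e^{\mathrm j\theta}\mathbf w^H\mathbf x-s_k|^2,$$
and let $\mathrm{MMSE}_k$ be its value at the Wiener receiver. Let $\mathbf w_k$ denote any minimizer of $J_p^N$ over the region $\operatorname{dist}(\mathbf q,\mathcal S_k)\le1/2$.

*Theorem 4.1:* Assume A1) and A2), and let $p\in\{1,2\}$.

(a) Let $N\ge2K$ and $\nu\le c\sqrt\mu$, with $\mu$ as in (2). With probability at least $1-Ce^{-c\sqrt N}$, each $\mathbf w_k$ is a local minimum of $J_p^N$, every global minimum is such a $\mathbf w_k$, and
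$$\mathrm{MSE}_k(\mathbf w_k)\le(C/\mu)\,\mathrm{MMSE}_k .$$

(b) For each $\rho>2$ there are $\nu_\rho,C_\rho>0$ with the following property. If $K\to\infty$, $N/K\to\rho$ and $\nu\le\nu_\rho$, then with probability tending to one,
$$\max_k\left|\frac{\mathrm{MSE}_k(\mathbf w_k)}{\mathrm{MMSE}_k}-\frac N{N-2K}\right|\le C_\rho\nu^{1/6}+o(1).$$

*Proof of (a):* The covariance of $\tilde{\mathbf n}$ is $\boldsymbol\Sigma=\sigma^2(\mathbf A^H\mathbf A)^{-1}$, which has norm $\nu^2$. Fix $k$ and put $v=\Sigma_{kk}\le\nu^2$. Rotate $\mathbf q$ so that $q_k\ge0$, and write $\mathbf q=\mathbf e_k+\mathbf d$. Then
$$\mathrm{MSE}_k=\|\mathbf d\|^2+\big(\sqrt v+O(\nu\|\mathbf d\|)\big)^2,\qquad \frac v{1+\nu^2}\le\mathrm{MMSE}_k\le v, \tag{11}$$
where we used $\mathrm{MMSE}_k=[\boldsymbol\Sigma(\mathbf I+\boldsymbol\Sigma)^{-1}]_{kk}$.

Put $\zeta_n=\bar s_{kn}y_n-1$ and $\epsilon_n=(|y_n|^p-1)/p$, so that $J_p^N=p^2\|\boldsymbol\epsilon\|^2/N$. For both values of $p$,
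$$0\le\epsilon_n-\operatorname{Re}\zeta_n\le|\zeta_n|^2/2,\qquad |\epsilon_n|\ge\big||y_n|-1\big|/2. \tag{12}$$

By Gaussian concentration, a centered Gaussian $N$-vector $\mathbf g$ with covariance at most $Cv\mathbf I$ satisfies
$$\|\mathbf g\|_4\le C\sqrt v\,N^{1/4} \tag{13}$$
except with probability $e^{-c\sqrt N}$. We may therefore assume (2), $\mathcal E$, the bound $\|[\tilde{\mathbf n}_1,\dots,\tilde{\mathbf n}_N]\|\le C\nu\sqrt N$, and (13) for $(\tilde n_{kn})_n$, for every $k$.

At $\mathbf d=0$, (12) and (13) give $\|\boldsymbol\epsilon\|\le C\sqrt{Nv}$. If $\mathcal S_k$ is a nearest circle to $\mathbf q$, then (2) and (12) give
$$2\|\boldsymbol\epsilon\|/\sqrt N\ge(\sqrt\mu-C\nu)\|\mathbf d\|-C\sqrt v .$$
So any such $\mathbf q$ whose cost is at most that of $\mathbf e_k$ has $\|\mathbf d\|\le C\sqrt{v/\mu}<1/2$. This applies to $\mathbf w_k$, which is thus interior to its region. It also applies to every global minimum, with $k$ the index of a nearest circle. The MSE bound follows from (11). □

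Part (b) is proved in Appendix III.

### B. The Required Block Length

In a large system with weak noise, Theorem 4.1(b) says that a relative excess MSE of $\lambda$ takes
$$N\approx2K(1+1/\lambda)$$
samples. A loss of 3 dB thus takes $4K$ samples, twice the number in the Reed–Mallett–Brennan rule for non-blind adaptive arrays [18]. The conditioning of $\mathbf A$ determines how weak the noise must be, through $\nu$. It does not otherwise enter the block length.

## V. CONCLUSION

For independent CM sources with $Es=Es^2=0$, identifiability sets in at exactly $2K$ samples as $K\to\infty$, whatever the alphabet. The same number governs the weak-noise MSE penalty of LS-CMA.

The results concern the CM criterion, so a receiver that also uses the alphabet may need fewer samples. BPSK is excluded by A1), and the constants are far too large for numerical use at small $K$. We neither rule out local minima of higher cost nor give an efficient method for finding the global minimum.

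## APPENDIX I
## PROOF OF LEMMA 3.4

*1) Gaussian measure of circles.* The arc-length integral of $\pi^{-1}e^{-|z|^2}$ over a line is at most $\pi^{-1/2}$. Over a circle of radius $a$, centered at distance $b$ from the origin, it equals $2ae^{-a^2-b^2}I_0(2ab)$, where $I_0$ is the modified Bessel function. We claim that this is at most $\sqrt{2/e}$.

The claim holds when $a=0$ or $b=0$. From $I_0(x)\sim e^x/\sqrt{2\pi x}$, the upper limit as $a+b\to\infty$ is at most $\pi^{-1/2}$. It remains to exclude interior critical points. At such a point, with $x=2ab$ and $U=I_0'(x)/I_0(x)$, we would have $b=aU$ and $2a^2(1-U^2)=1$. Hence $1-U/x-U^2=0$. By Bessel's equation this expression equals $(\log I_0)''(x)$, which is a strictly positive variance. This proves the claim.

Let $g\sim\mathcal{CN}(0,1)$, $z\in\mathbb C$ and $r\in[r_0/2,2]$. Consider the density of $G(z+rg)$ at a level $u$ with $|u|\le\sqrt\delta$, for small $\delta$.

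- If $\Delta\ge\Delta_0$, the coarea formula and (3) bound it by $\sqrt{2/e}\big/\big(2r\sqrt{\Delta+\alpha u}\big)\le0.859/(Dr)$.
- If $\Delta<\Delta_0$, then $\alpha\ge1/(2(1+\Gamma))$. The annulus between levels $u$ and $u+du$ has area at most $\pi\,du/\alpha$. So the density is at most $1/(\alpha r^2)\le0.8/(Dr)$.

Multiply $(\varphi_\delta(G)-\delta)_+$ by a Lipschitz cutoff with values in $[0,1]$, equal to 1 on $|z|\le2\sqrt K$ and to 0 outside $|z|\le3\sqrt K$. Average the product over the rotation $z\mapsto\bar s_Kz$, and call the result $f$. For small $\delta$ we have $\varphi_\delta(\sqrt\delta)\le\delta$. Therefore, for $\|\mathbf h\|\le2$,
$$L_\delta(\mathbf h)\le\delta+Ef\Big(\sum_{i\le m}h_is_i\Big),\qquad \sup_zEf(z+rg)\le\frac{0.859}{Dr}. \tag{14}$$
Taking $r=1$ shows that $f$ has integral at most $C$ over every unit disc. So $\|f\|_1\le CK$. Also $\|f\|_\infty\le2.6^K$, and $f$ is $C^K$-Lipschitz.

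*2) Low frequencies.* Fix a real Schwartz function $\psi$ on $\mathbb C$ whose Fourier transform equals 1 on the unit disc. Put $\Theta=K^{1/25}$ and $\psi_\Theta(z)=\Theta^2\psi(\Theta z)$. Split $f$ into $f_{\rm lo}=f*\psi_\Theta$ and $f_{\rm hi}=f-f_{\rm lo}$.

By the bound on unit discs, the third derivatives of $f_{\rm lo}$ are $O(\Theta^5)$. Apart from the $k_0$ largest, the entries of $\mathbf h$ have modulus at most $2K^{-1/4}$ and total norm $r(\mathbf h)$. Replace the corresponding $s_i$ one at a time by independent $\mathcal{CN}(0,1)$ variables. First and second moments agree by A1), so Taylor's formula bounds the total error by $C\Theta^5K^{-1/4}=o(1)$.

The function $z\mapsto Ef(z+rg)$ is $C$-Lipschitz, so convolution with $\psi_\Theta$ changes it by $O(1/\Theta)$. Consequently, for $\|\mathbf h\|\le2$ and $r(\mathbf h)\ge r_0/2$,
$$Ef_{\rm lo}\Big(\sum_ih_is_i\Big)\le\frac{0.859}{D\,r(\mathbf h)}+o(1). \tag{15}$$

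*3) A moment bound.* Now let the $h_i$ be independent $\mathcal{CN}(0,1/m)$ variables. For an index set $I$, define
$$M_I\phi(z)=E_{\mathbf s}\,\phi\Big(z+\sum_{i\in I}h_is_i\Big).$$
These operators commute with convolution and do not increase any $L^p$ norm. We claim that for $\phi\ge0$, fixed $z$ and integers $1\le k\le|I|$,
$$E_{\mathbf h}(M_I\phi(z))^k\le\big(K^5\|\phi\|_1+C\,3^{k-|I|}\|\phi\|_\infty\big)^k. \tag{16}$$

First, $E|1+\omega s_i+\omega^2s_i^2|^2=3$ for every unimodular $\omega$. If $|s_i-\bar\omega|\le2/K$, the modulus inside is at least $3-6/K$. So $s_i$ falls in any given disc of radius $1/K$ with probability at most $\frac13(1-2/K)^{-2}$.

Next, take a subspace of $\mathbb C^I$ of dimension $d<k$. Choose $d$ coordinates on which a basis has a minor of maximal modulus. By Cramer's rule, on the subspace every other coordinate is a combination of these, with coefficients of modulus at most 1. If $(s_i)_{i\in I}$ is within $K^{-2}$ of the subspace, each other coordinate thus lies in a disc of radius $1/K$ determined by the chosen ones. This event has probability at most $C\,3^{k-|I|}$.

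Finally, write the left side of (16) as $E\prod_{a=1}^k\phi(z+\mathbf h_I^T\mathbf s^{(a)})$, with independent copies $\mathbf s^{(a)}$. Condition on the earlier copies and their products with $\mathbf h_I$. If the next copy is at least $K^{-2}$ from their span, its product with $\mathbf h_I$ has a conditional Gaussian density bounded by $K^5$. Otherwise bound the factor by $\|\phi\|_\infty$. Iterating proves (16).

*4) High frequencies.* Let $k=\lfloor K/100\rfloor$. Partition $\{1,\dots,m\}$ into $I_1,I_2,I_3$ with $|I_2|=|I_3|=2k$. We expose the three blocks of $\mathbf h$ in turn, and may assume $\|\mathbf h_{I_1}\|\le2$.

*First block.* Since $|I_1|-k\ge0.95K-1$ and $3^{0.95}>2.6$, (16) gives $P(M_{I_1}f(z)>K^7)\le(C/K)^k$. The function $M_{I_1}f$ is $C^K$-Lipschitz and supported in $|z|\le5\sqrt K$. A union bound over a grid of $C^K$ points gives $\|M_{I_1}f\|_\infty\le2K^7$, except with probability $K^{-cK}$. Then $\phi_1=M_{I_1}f_{\rm hi}$ satisfies
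$$\|\phi_1\|_\infty\le CK^7,\qquad \|\phi_1\|_2^2\le CK^8 .$$

*Second block.* Let $\phi\ne0$ have its Fourier transform supported in $|\theta|\ge\Theta$, as $\phi_1$ does. By Plancherel's theorem,
$$1-\frac{\|M_{\{i\}}\phi\|_2^2}{\|\phi\|_2^2}=E_{\theta,s_i,s_i'}(1-\cos X),\qquad X=\operatorname{Re}\big(\bar\theta h_i(s_i-s_i')\big). \tag{17}$$
Here $\theta$ has density proportional to $|\hat\phi|^2$, and $s_i'$ is an independent copy of $s_i$.

Put $\lambda=\Theta/K$. Since $E|s_i-s_i'|^2=2$, we have $P(|s_i-s_i'|\ge1)\ge1/3$. For any triple $(\theta,s_i,s_i')$ with $|s_i-s_i'|\ge1$, the variable $X$ is Gaussian in $h_i$ with variance at least $\Theta^2/(2K)$. Hence
$$P_{h_i}(1-\cos X\le6\lambda)\le C\sqrt\lambda\,(1+\sqrt K/\Theta)\le C\Theta^{-1/2}.$$
If (17) is at most $\lambda$, the triples with $|s_i-s_i'|\ge1$ and $1-\cos X\le6\lambda$ have measure at least $1/6$. By Fubini's theorem and Markov's inequality, this has probability at most $C\Theta^{-1/2}$ in $h_i$.

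This bound holds at each step, given the earlier ones. So, except with probability $4^k(C\Theta^{-1/2})^k\le K^{-cK}$, at least $k$ of the $2k$ steps multiply the squared norm by at most $1-\lambda$. Then $\phi_2=M_{I_2}\phi_1$ satisfies $\|\phi_2\|_2^2\le CK^8e^{-c\Theta}$.

*Third block.* Apply (16) to $|\phi_2|^2$:
$$E\big(M_{I_3}|\phi_2|^2(0)\big)^k\le\big(CK^{13}e^{-c\Theta}+C\,3^{-k}K^{14}\big)^k\le K^{-3k}.$$
By the Markov and Cauchy–Schwarz inequalities, except with probability $K^{-k}$,
$$\Big|E_{\mathbf s}f_{\rm hi}\Big(\sum_ih_is_i\Big)\Big|=|M_{I_3}\phi_2(0)|\le1/K. \tag{18}$$

For small $\delta_0$ and large $K$, (14), (15) and (18) show that $\mathcal B_\delta$ has Gaussian measure at most $K^{-cK}$. On $\|\mathbf h\|\le2$, the Gaussian density is at least $(m/\pi)^me^{-4m}\ge e^{-4m}/V$. This gives the volume bound. □

## APPENDIX II
## PROOF OF LEMMA 3.7

The factors $\bar s_{Kn}$ can be absorbed into the $\omega_n$. Fix the $\omega_n$, and let $X$ be the logarithm of the determinant. The $\mathbf a_n$ are independent with $E\mathbf a_n\mathbf a_n^T=\mathbf I$. So every $i\times i$ minor of $[\mathbf a_1,\dots,\mathbf a_\ell]$ has mean square $i!$. By the Cauchy–Binet formula,
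$$Ee^X=\sum_{i=0}^\ell\binom\ell i^2\frac{\eta^i(\ell-i)!}{\ell^{\ell-i}}\le\frac{\ell!}{\ell^\ell}\sum_{i\ge0}\frac{(\eta\ell^2)^i}{i!^2}\le\frac{\ell!}{\ell^\ell}e^{2\sqrt\eta\,\ell}.$$
Hence $EX\le-\ell+2\sqrt\eta\,\ell+o(K)$.

For concentration we follow [16]. The function $x\mapsto\log(\eta+x^2)$ has an integrable second derivative, so it is a difference of two even, convex, Lipschitz functions. The sum of either one over the singular values of $\ell^{-1/2}[\mathbf a_1,\dots,\mathbf a_\ell]$ is a convex, $C$-Lipschitz function of the source entries.

Talagrand's inequality [19, Thm. 2.1.13] states that a convex 1-Lipschitz function of independent complex variables of modulus at most 1 deviates from its mean by more than $x$ with probability at most $Ce^{-cx^2}$. Thus
$$P(X>EX+K^{3/4})\le Ce^{-cK^{3/2}}.$$
Moving every $\omega_n$ by at most $1/K$ changes $X$ by $O(1)$. A union bound over $(7K)^\ell$ grid points proves the lemma. □

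## APPENDIX III
## PROOF OF THEOREM 4.1(b)

Constants may now depend on $\rho$, and $\mu\ge c$. We keep the notation and events from the proof of (a), and write $\mathbf B=\mathbf B_k$. Every event below fails with probability $o(1/K)$, so all $k$ can be treated together.

We have $\|\mathbf B\|\le C\sqrt N$. Apply Theorem 3.1(a) to the samples outside a set $I$, and let $\mathbf q\to\mathbf e_k$. For a small $c_3>0$, a union bound gives
$$\|\mathbf B_{I^c}\boldsymbol\xi\|^2\ge cN\|\boldsymbol\xi\|^2\quad\text{for all }\boldsymbol\xi\text{ and all }|I|\le c_3N, \tag{19}$$
where the subscript selects rows.

*1) The linearized problem.* The variables $g_n=\sqrt2\operatorname{Re}(\bar s_{kn}\tilde n_{kn})$ are i.i.d. $\mathcal N(0,v)$ and independent of $\mathbf S$. By (1),
$$\|\sqrt2\operatorname{Re}\boldsymbol\zeta-\mathbf B\boldsymbol\xi-\mathbf g\|\le C\nu\sqrt N\,\|\mathbf d\|. \tag{20}$$
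Put $\hat{\boldsymbol\xi}=-(\mathbf B^T\mathbf B)^{-1}\mathbf B^T\mathbf g$ and $\hat{\mathbf e}=\mathbf B\hat{\boldsymbol\xi}+\mathbf g$. Let $\hat{\mathbf d}$, with $\hat d_k$ real, correspond to $\hat{\boldsymbol\xi}$. Then $\|\hat{\mathbf d}\|\le C\sqrt v$.

Given $\mathbf S$, both $\hat{\mathbf e}$ and $(\hat{\mathbf d}^T\mathbf s_n)_n$ are centered Gaussian with covariance at most $Cv\mathbf I$, so they satisfy (13). So does $(\hat{\mathbf d}^T\tilde{\mathbf n}_n)_n$. To see this, write
$$\tilde{\mathbf n}_n=v^{-1}\boldsymbol\Sigma\mathbf e_k\,\tilde n_{kn}+\mathbf n_n',$$
where the $\mathbf n_n'$ are independent of $\hat{\mathbf d}$. Since $\|\boldsymbol\Sigma\mathbf e_k\|\le\nu\sqrt v$, the first part contributes $O(\nu)\tilde n_{kn}$. The second contributes conditionally i.i.d. Gaussians of variance at most $Cv$.

Thus $\|\boldsymbol\zeta\|_4^2\le Cv\sqrt N$ at $\hat{\mathbf d}$. By (12) and (20),
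$$\sqrt2\,\|\boldsymbol\epsilon(\hat{\mathbf d})\|\le\|\hat{\mathbf e}\|+C\nu\sqrt{Nv}. \tag{21}$$

*2) Comparison with the minimizer.* Let $\mathbf d,\boldsymbol\xi,\boldsymbol\zeta$ belong to $\mathbf w_k$. By (a), $\|\mathbf d\|\le C\sqrt v$, so $\|\boldsymbol\zeta\|\le C\sqrt{Nv}$. The set $I=\{n:|\zeta_n|>\nu^{1/3}\}$ therefore has at most $C\nu^{4/3}N$ elements.

The cost at $\mathbf d$ is at most that at $\hat{\mathbf d}$. Using (12) outside $I$, together with (20) and (21),
$$\|(\mathbf B\boldsymbol\xi+\mathbf g)_{I^c}\|\le\|\hat{\mathbf e}\|+C\nu^{1/3}\sqrt{Nv}.$$
Put $\mathbf u=\boldsymbol\xi-\hat{\boldsymbol\xi}$. Since $\mathbf B^T\hat{\mathbf e}=0$, the square of the left side equals
$$\|\mathbf B_{I^c}\mathbf u\|^2-2\langle\mathbf B_I\mathbf u,\hat{\mathbf e}_I\rangle+\|\hat{\mathbf e}\|^2-\|\hat{\mathbf e}_I\|^2 .$$
Hölder's inequality gives $\|\hat{\mathbf e}_I\|\le|I|^{1/4}\|\hat{\mathbf e}\|_4\le C\nu^{1/3}\sqrt{Nv}$. Hence $\|\mathbf B_{I^c}\mathbf u\|^2\le C\nu^{1/3}Nv$, and (19) yields
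$$\|\mathbf d-\hat{\mathbf d}\|\le C\nu^{1/6}\sqrt v. \tag{22}$$

*3) The size of $\hat{\mathbf d}$.* Given $\mathbf S$, the vector $\hat{\boldsymbol\xi}$ is Gaussian with covariance $v(\mathbf B^T\mathbf B)^{-1}$, which has norm $O(v/N)$. By Gaussian concentration,
$$\|\hat{\mathbf d}\|^2=\|\hat{\boldsymbol\xi}\|^2-\hat\xi_1^2/2=v\big(\operatorname{tr}(\mathbf B^T\mathbf B)^{-1}+o(1)\big).$$

We use the following result [20, Thm. 1.1]. Suppose that the rows $\mathbf b^T$ are i.i.d., that $E\mathbf b\mathbf b^T=\mathbf I$, and that $\operatorname{var}(\mathbf b^T\mathbf M\mathbf b)=o(K^2)$ for all deterministic $\mathbf M$ of bounded norm. Then the spectrum of $\mathbf B^T\mathbf B/N$ converges to the Marchenko–Pastur law, here of ratio $2/\rho$.

In our case, given $s_k$, the nonconstant entries of $\mathbf b$ form independent, bounded, centered pairs with identity covariance. So the variance is $O(K)$, and the result applies along any sequence of indices $k$.

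By (19), we may replace $1/x$ by a bounded monotone function $\min(1/x,C)$ in the trace. By interlacing, changing one row changes the resulting eigenvalue average by $O(1/K)$. McDiarmid's inequality then makes deviations of size $K^{-1/4}$ from its mean have probability $o(1/K)$. The limit law gives $1/x$ the mean $1/(1-2/\rho)$. Therefore
$$\|\hat{\mathbf d}\|^2=v\Big(\frac2{\rho-2}+o(1)\Big).$$
Together with (11) and (22), this proves the theorem. □
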